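\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Spectral localization for the $LU$-based Radau IIA preconditioner with any number of stages: the symmetric case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each step of a Radau IIA method for $M\bm u'+K\bm u=\bm f$ couples all $q$ stages in one large linear system. We study the preconditioner obtained by replacing the inverse Butcher matrix with its lower triangular $LU$ factor. Dravins, Serra-Capizzano and Neytcheva located the preconditioned spectrum exactly for $q=2$. For $3\le q\le10$ they found, by evaluating the coefficients, that it lies in a disk with center $1$ and radius less than $1$. We prove this for every $q\ge2$, with the radius $(1-1/(10q-9))^{1/2}$, whenever $M$ is symmetric positive definite and $K$ is symmetric positive semidefinite. The proof also gives a convergence estimate in a weighted norm, independent of the mesh and of the time step. Next we determine a symbol that describes the spectrum as $q\to\infty$ on a mode where $\tau M^{-1}K$ equals $q$, with $\tau$ the time step. It follows that the best radius tends to $1$, so no smaller disk with center $1$ serves for all $q$. The exact speed of this convergence is left open.
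\end{abstract}

\section{Introduction}\label{sec:intro}

Fully implicit Runge--Kutta (IRK) methods combine high order with strong stability, at the price of a coupled system for the stages. Consider the linear problem
\[
M\bm u'(t)+K\bm u(t)=\bm f(t),\qquad M,K\in\mathbb R^{n\times n},
\]
as obtained from a finite element discretization of a diffusion equation. Throughout, $M$ is symmetric positive definite and $K$ is symmetric positive semidefinite. We use the Radau IIA method with $q\ge2$ stages, which has order $2q-1$ \cite{HW}. If $A=(a_{ij})$ is its Butcher matrix and $\tau>0$ is the time step, the stage system and the preconditioner under study have the matrices
\begin{equation}\label{eq:AP}
\cA=A^{-1}\otimes M+\tau I\otimes K,\qquad \cP=L\otimes M+\tau I\otimes K .
\end{equation}
Here $A^{-1}=LU$, with $L$ lower triangular and $U$ unit upper triangular.

This preconditioner is due to Axelsson and Neytcheva \cite{AN}. It is analyzed by means of the field of values in \cite{ADN}, and implemented in stage-parallel form in \cite{MDKN}. Triangular factors of $A$ itself were used earlier in \cite{HS,HoS,Weiser}.

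The closest work is that of Dravins, Serra-Capizzano and Neytcheva \cite{DSN}, whose statements we quote from the arXiv version. Let $r_q^*$ be the supremum of $|\lambda-1|$ over the eigenvalues $\lambda$ of $\cP^{-1}\cA$ and over all admissible $M,K,\tau$. They prove $r_2^*=3\sqrt6/(11\sqrt6+24)\approx0.144$, compute $r_3^*\approx0.206$, and report $r_q^*<1$ for $4\le q\le10$ after inserting the coefficients of each method. They pose rigorous bounds on $r_q^*$ for moderate and large $q$ as an open problem. Gander and Outrata \cite{GO} also reduce the spectral problem for block preconditioners to a one-parameter family of matrices of order $q$, and evaluate this family numerically to estimate GMRES convergence. Outrata and Rani \cite{OR} carry that approach over to wave equations. To our knowledge, the inequality $r_q^*<1$ has not been proved for general $q$.

Our main results, Theorems \ref{th:main} and \ref{th:sharp}, give
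\begin{equation}\label{eq:summary}
r_q^*\le r_q:=\Big(1-\frac1{10q-9}\Big)^{1/2}<1\quad\text{for all }q\ge2,\qquad\qquad \lim_{q\to\infty}r_q^*=1 .
\end{equation}
We also prove $\|(I-\cP^{-1}\cA)^m\|\le\sqrt{10}\,r_q^m$ in a weighted norm. For small $q$ the number $r_q$ is far above the values of $r_q^*$ found in \cite{DSN}. The gain is that every order is covered, and that the open disk $|\lambda-1|<1$ is the smallest disk with center $1$ that works for all orders.

Section \ref{sec:prec} reduces the problem to matrices of order $q$, and Section \ref{sec:tools} provides the tools. Localization is treated in Section \ref{sec:loc} and the distribution for large $q$ in Section \ref{sec:distr}. Section \ref{sec:ex} illustrates the construction, and Section \ref{sec:final} lists open questions.

\section{The stage system and its preconditioner}\label{sec:prec}

The existence of the factorization $A^{-1}=LU$, with positive diagonal in $L$, is part of Theorem \ref{th:factors} below. Let $Z_\tau=\tau M^{-1}K$. As in \cite{DSN},
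\[
I-\cP^{-1}\cA=(I+L^{-1}\otimes Z_\tau)^{-1}\big((I-U)\otimes I\big).
\]
The matrix $Z_\tau$ has an $M$-orthonormal basis of eigenvectors and nonnegative eigenvalues. In this basis $I-\cP^{-1}\cA$ is the direct sum of the $q\times q$ blocks
\begin{equation}\label{eq:block}
(I+\mu L^{-1})^{-1}(I-U)=I-(L+\mu I)^{-1}(A^{-1}+\mu I),
\end{equation}
where $\mu$ runs through the eigenvalues of $Z_\tau$. If $K\ne0$, every $\mu>0$ occurs for some $\tau$. Hence $r_q^*$ is the supremum over $\mu>0$ of the spectral radius of \eqref{eq:block}.

The plan is as follows. After a diagonal scaling, $I-U$ becomes a substochastic matrix, which is a contraction in a weighted Euclidean norm. The scaled matrix $I+\mu L^{-1}$ may decrease the square of that norm. We show that the decrease is at most nine tenths of the decrease caused by $I-U$.

\section{Theoretical tools}\label{sec:tools}

\subsection{Radau polynomials}

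Let $P_j$ be the Legendre polynomials on $[0,1]$, with $P_j(1)=1$, and put
\[
\Lambda=\tfrac12(P_q+P_{q-1}),\qquad \omega=\tfrac q2(P_{q-1}-P_q).
\]
The standard Legendre identities \cite{Szego} give
\begin{equation}\label{eq:ode}
(1-t)\Lambda'=\omega,\qquad t\omega'=-q^2\Lambda,\qquad \Lambda(0)=0,\quad\Lambda(1)=1,\quad\Lambda'(1)=q^2 .
\end{equation}
The nodes $0<c_1<\dots<c_q=1$ are the zeros of $\omega$. With the Lagrange polynomials $\ell_j$ we have $a_{ij}=\int_0^{c_i}\ell_j$ and $b_j=\int_0^1\ell_j$. The quadrature $(b_j,c_j)$ is exact up to degree $2q-2$.

By \eqref{eq:ode}, $\Lambda(c_k)=P_{q-1}(c_k)=P_q(c_k)=\eps_k\rho_k$ with $\eps_k=(-1)^{q-k}$ and $\rho_k>0$. The Radau weights are $b_k=c_k/(q^2\rho_k^2)$, and therefore
\begin{equation}\label{eq:gamma}
\gamma_k:=\rho_kb_k=-\frac{\eps_k}{\omega'(c_k)},\qquad \ell_k(t)=\frac{\eps_k\gamma_k\,\omega(t)}{c_k-t}.
\end{equation}
Since $P_{q-1}=\Lambda+\omega/q$, we have
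\begin{equation}\label{eq:Pprime}
P_{q-1}'(c_k)=-\frac{\eps_k}{q\gamma_k}\quad(k<q),\qquad P_{q-1}'(1)=q(q-1),\qquad
\int_0^{c_k}P_{q-1}=\eps_k\rho_k\frac{1-c_k}{q-1}.
\end{equation}
The last formula follows from the first and from Legendre's equation.

We also need a form of the algebraic stability identity of the method (cf.\ \cite{HW}):
\begin{equation}\label{eq:skew}
b_ia_{ij}+b_ja_{ji}=b_ib_j\big(1+\Lambda(c_i)\Lambda(c_j)\big).
\end{equation}
To verify it, note that $\ell_i=b_i\sum_{m<q}(2m+1)P_m(c_i)P_m$. So $\pi_i(t)=\int_0^t\ell_i$ equals $b_i\Lambda(c_i)\Lambda$ plus a polynomial of degree at most $q-1$. The left side of \eqref{eq:skew} is the quadrature sum of $(\pi_i\pi_j)'$, whose integral is $b_ib_j$. The quadrature sum of $(\Lambda^2)'$ is $2$ and its integral is $1$, which accounts for the remaining term.

\begin{lemma}\label{lem:sign}
We have $\rho_1<\dots<\rho_q=1$. If $f\in C^1[0,c_k)$ is positive and nondecreasing and $\Lambda'f$ is integrable on $(0,c_k)$, then $\eps_k\int_0^{c_k}\Lambda'f>0$.
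\end{lemma}

\begin{proof}
We use Sonin's method \cite[Ch.~7]{Szego}. The function $\Lambda^2+t(1-t)\Lambda'^2/q^2$ has derivative $\Lambda'^2/q^2$ and equals $\rho_k^2$ at $c_k$. Thus $|\Lambda|<\rho_k$ on $[0,c_k)$. By Fubini's theorem, $\eps_k\int_0^{c_k}\Lambda'f=\rho_kf(0)+\int_0^{c_k}(\rho_k-\eps_k\Lambda)f'>0$.
\end{proof}

Write $t=\cos^2(\theta/2)$ and $c_k=\cos^2(\theta_k/2)$, so that $0=\theta_q<\dots<\theta_1<\pi$. Set
\[
X=\cot\tfrac\theta2,\qquad H=X-3/X,\qquad g=\sin^{1/2}\tfrac\theta2\,\cos^{3/2}\tfrac\theta2,\qquad z=X^{1/2}\,\omega(\cos^2\tfrac\theta2).
\]
Then $g'/g=H/4$, and $\gamma_k=g(\theta_k)/|z'(\theta_k)|$ for $k<q$. System \eqref{eq:ode} becomes
\begin{equation}\label{eq:normal}
z''+\Phi z=0,\qquad \Phi=q^2-\frac3{16\sin^2(\theta/2)}+\frac1{16\cos^2(\theta/2)} .
\end{equation}
The function $\Phi$ increases on $(0,\pi)$, and $\Phi\le q^2$ on $(0,2\pi/3]$. Sturm's comparison theorem, which applies at $0$ because $z(0)=z'(0)=0$, gives
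\begin{equation}\label{eq:sturm}
\theta_k-\theta_{k+1}\ge\pi/q,\qquad\theta_k\ge(q-k)\pi/q\qquad\text{if }0<\theta_k\le2\pi/3 .
\end{equation}
Differentiation shows that, where $\Phi>0$,
\begin{equation}\label{eq:sonin}
z^2+z'^2/\Phi\ \text{ is nonincreasing},\qquad \Phi z^2+z'^2\ \text{ is nondecreasing}.
\end{equation}
Finally, \eqref{eq:ode} gives $\sum_i1/c_i=-\omega'(0)/\omega(0)=q^2$ and $\sum_{i<q}1/(1-c_i)=\Lambda''(1)/\Lambda'(1)=(q^2-1)/2$. Hence
\begin{equation}\label{eq:ends}
1/c_k\le q^2,\qquad 1/(1-c_k)\le(q^2-1)/2\qquad(k<q).
\end{equation}

\subsection{Alternating sums of the weights}

For $v\in\mathbb C^q$ let
\[
\sigma_k(v)=\eps_k\sum_{i\le k}\eps_i\gamma_iv_i,\qquad s_k=\sigma_k(\bm 1),\qquad \eta_k(v)=\sigma_k(v)-s_kv_k .
\]
Then $s_0=0$, $s_q=\int_0^1P_{q-1}=0$, $s_k+s_{k-1}=\gamma_k$, and
\begin{equation}\label{eq:eta}
\eta_1=0,\qquad \eta_k=s_{k-1}v_k-\sigma_{k-1},\qquad \eta_k+\eta_{k+1}=s_k(v_{k+1}-v_k).
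\end{equation}
Let $-C<0$ be the leading coefficient of $\omega$, and let $\Pi_k=C\prod_{j>k}(c_j-t)$. By \eqref{eq:gamma}, $\sigma_k$ is a divided difference:
\begin{equation}\label{eq:dd}
\sigma_k(v)=[c_1,\dots,c_k](f/\Pi_k)\qquad\text{if }v_i=f(c_i)\text{ for }i\le k .
\end{equation}
For $1\le k<q$, all derivatives of $1/\Pi_k$ are positive on $[0,c_k]$, so $s_k>0$. The next lemma says that $s_k$ is unimodal and decreases slowly.

\begin{lemma}\label{lem:s}
Let $d_k=(s_{k-1}-s_k)/\gamma_k$ and $\cK=\{k:\ 2\le k\le q-1,\ d_k>0\}$. Then $\cK$ is empty or has the form $\{k_0,\dots,q-1\}$. Every $k\in\cK$ satisfies $c_k>3/4$ and $(q-k)d_k\le0.281$.
\end{lemma}

\begin{proof}
\emph{Step 1: an integral formula.} Fix $k<q$. In Steps 1 and 2, $X$ and $H$ are evaluated at $\theta_k$. Since $\sum_i1/\omega'(c_i)=0$,
\[
d_k=\sum_{i>k}\frac{\omega'(c_k)}{\omega'(c_i)}-\sum_{i<k}\frac{\omega'(c_k)}{\omega'(c_i)} .
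\]
The curve $t(\xi)=\cos^2((\theta_k+\ii\xi)/2)$, $\xi>0$, lies in the lower half-plane. Along it, $\arg(t-c_i)$ tends to $-\theta_k$, starting from $0$, $-\pi/2$ or $-\pi$ according as $i<k$, $i=k$ or $i>k$. Integrating the partial fraction expansion of $\omega'(c_k)/\omega$ along the curve gives
\begin{equation}\label{eq:dk}
d_k=\frac2\pi\int_0^\infty\im\frac{\omega'(c_k)\,t'(\xi)}{\omega(t(\xi))}\,d\xi=\frac2\pi\int_0^\infty\im\frac{\tilde g(\xi)}{\zeta(\xi)}\,d\xi ,
\end{equation}
where $\zeta(\xi)=z(\theta_k+\ii\xi)/(\ii z'(\theta_k))$ and, with $p=\tanh(\xi/2)$,
\[
\tilde g(\xi)=\frac{g(\theta_k+\ii\xi)}{g(\theta_k)}=\cosh^2\tfrac\xi2\;(1+\ii Xp)^{1/2}(1-\ii p/X)^{3/2}.
\]

We have $\zeta''=\Phi(\theta_k+\ii\xi)\zeta$, $\zeta(0)=0$, $\zeta'(0)=1$, and $\zeta\ne0$ for $\xi>0$. On the half-line $\theta_k+\ii\xi$ we have $\re\Phi\ge q^2-\frac3{16(1-c_k)}-\frac1{16c_k}$. By \eqref{eq:ends},
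\begin{equation}\label{eq:beta}
\re\Phi\ge\beta^2,\qquad\text{where $\beta=0.95q$ if $c_k>3/4$, and $\beta=0.9q$ otherwise.}
\end{equation}
Also $\im\Phi\ge0$ there. Since $\Phi-q^2=\frac18(3\cot\frac\theta2+\tan\frac\theta2)'$, we find $\int_0^\infty\im\Phi\,d\xi=(3X+1/X)/8$.

Write $\zeta=|\zeta|\e^{\ii\vartheta}$ with $\vartheta(0+)=0$. Then
\[
|\zeta|''=(\re\Phi+\vartheta'^2)|\zeta|\ge\beta^2|\zeta|,\qquad (|\zeta|^2\vartheta')'=|\zeta|^2\im\Phi .
\]
The first relation gives $|\zeta|'/|\zeta|\ge\beta\coth\beta\xi$. Hence $|\zeta|\ge\sinh(\beta\xi)/\beta$ and $|\zeta(\xi)|^2\int_\xi^\infty|\zeta|^{-2}\le1/(2\beta)$. Integrating the second relation twice, and using $X\le q/\sqrt2$ and $1/X\le q$ from \eqref{eq:ends}, we get
\[
0\le\vartheta\le\frac{3X+1/X}{16\beta}<\frac14 .
\]
Thus the argument of $\tilde g/\zeta$, namely $\frac12\arctan(Xp)-\frac32\arctan(p/X)-\vartheta$, lies in $(-\pi,\pi/4)$.

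\emph{Step 2: the upper bound.} If $c_k\le3/4$, then $X^2\le3$ and $\arctan(Xp)\le3\arctan(p/X)$. So the argument is nonpositive and $d_k\le0$.

Now let $c_k>3/4$. Then $X^2>3$, $H>0$, $\theta_k<\pi/3$, and $q\ge4$ by \eqref{eq:sturm}. By Step 1, $\im(\tilde g/\zeta)\le\max(\im\tilde g,0)/|\zeta|$. Let $w=(1+\ii Xp)(1-\ii p/X)^3$. Since $|\arg\tilde g|<\pi/4$, we have $\tilde g=\cosh^2(\xi/2)\sqrt w$ with the principal root. Moreover,
\[
\re w=1+3p^2-\frac{3p^2+p^4}{X^2}\ge1,\qquad \im w=Hp-\Big(\frac3X-\frac1{X^3}\Big)p^3\le Hp .
\]
It follows that $\re\sqrt w\ge1$, $\im\sqrt w\le Hp/2$, and $\im\tilde g\le\frac H4\sinh\xi$. By \eqref{eq:dk},
\[
d_k\le\frac{H\beta}{2\pi}\int_0^\infty\frac{\sinh\xi}{\sinh\beta\xi}\,d\xi=\frac H4\tan\frac\pi{1.9\,q}\le\frac{0.44\,H}q=:\bar d_k ,
\]
because $q\tan(\pi/(1.9q))\le4\tan(\pi/7.6)<1.76$. As $H\le X\le2/\theta_k$, \eqref{eq:sturm} gives $(q-k)\bar d_k\le0.88/\pi<0.281$.

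\emph{Step 3: unimodality.} It suffices to show that $d_{k+1}>0$ if $k\le q-2$ and $c_k>3/4$. On $[\theta_{k+1},\theta_k]$ we have $\theta\ge\pi/q$, $X\le2q/\pi$ and, by \eqref{eq:beta}, $\Phi\ge0.9q^2$. The formulas
\[
\Phi'=\frac{3X(1+X^2)}{16}+\frac{1+X^{-2}}{16X},\qquad -H'=\frac{1+X^2}2+\frac{3(1+X^{-2})}2
\]
give $\Phi'\le\frac38X|H'|$, and so $\Phi'/(2\Phi)\le0.14|H'|/q$. By \eqref{eq:sonin} and an integration by parts,
\[
\log\frac{\gamma_k}{\gamma_{k+1}}\ge\int_{\theta_{k+1}}^{\theta_k}\Big(\frac H4-\frac{\Phi'}{2\Phi}\Big)
\ge\frac{\pi H(\theta_k)}{4q}+\frac14\int_{\theta_{k+1}}^{\theta_k}\Big(\theta-\theta_{k+1}-\frac{0.56}q\Big)|H'|\,d\theta .
\]
The function $\theta^2|H'|$ increases. Hence $|H'(\theta)|\le4|H'(\tilde\theta)|$ for $\theta_{k+1}\le\theta\le\tilde\theta\le\theta_{k+1}+\pi/q$. Since $(\pi-0.56)^2>4\cdot0.56^2$, the last integral is positive. Therefore $\log(\gamma_k/\gamma_{k+1})>1.4\,\bar d_k\ge-\log(1-\bar d_k)$, and
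\[
2s_k=\gamma_k(1-d_k)>\gamma_{k+1}=s_k+s_{k+1}.\qedhere
\]
\end{proof}

\section{Spectral analysis: localization}\label{sec:loc}

\subsection{The triangular factors}\label{ssec:factors}

\paragraph{Construction.} For $k<q$ choose a nonzero polynomial $\psi_k$ of degree at most $q-2$ satisfying the $q-2$ conditions
\begin{equation}\label{eq:psi}
\psi_k(c_i)=0\quad(i<k),\qquad\int_{c_l}^{c_{l+1}}\psi_k=0\quad(k<l<q).
\end{equation}
It has a zero inside each of these intervals, and this accounts for all its zeros. So we may normalize it by $b_k\psi_k(c_k)=1$. Define a unit upper triangular matrix $U$ by $U_{kj}=b_j\psi_k(c_j)$ for $k<q$, and put
\[
S=\diag(\eps_k\rho_k),\qquad N=I-S^{-1}US,\qquad\chi_k(t)=\int_t^1\psi_k,\qquad\kappa_k=\chi_k(0)=\sum_jU_{kj}.
\]
By Lagrange interpolation and \eqref{eq:gamma},
\begin{equation}\label{eq:fk}
\psi_k=\eps_k\rho_k\,\omega f_k,\qquad f_k(t)=\frac1{c_k-t}-\sum_{j>k}\frac{N_{kj}}{c_j-t}.
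\end{equation}
Since $f_k=O(t^{-2})$ at infinity, $\sum_jN_{kj}=1$. Between any two consecutive poles among $c_{k+1},\dots,c_q$, the function $f_k$ has exactly one zero, and that zero is simple. So these residues have a common sign, and $N_{kj}>0$ for $j>k$. Consequently
\[
(1-t)f_k=\sum_{j>k}N_{kj}\,\frac{c_j-c_k}{c_k-t}\,\frac{1-t}{c_j-t}
\]
is positive and increasing on $[0,c_k)$, and Lemma \ref{lem:sign} gives
\begin{equation}\label{eq:Psisign}
\eps_k\eps_i\int_0^{c_i}\psi_k>0\qquad(i\le k<q).
\end{equation}

The row sums of $N$ give $\sum_jU_{kj}\Lambda(c_j)=0$ for $k<q$. With \eqref{eq:skew} we obtain
\[
(UA)_{ki}=b_i\Big(\kappa_k-\int_0^{c_i}\psi_k\Big)=b_i\chi_k(c_i)\quad(k<q),\qquad (UA)_{qi}=b_i .
\]
By \eqref{eq:psi}, $\chi_k(c_i)=0$ for $i>k$. Hence $UA$ is lower triangular, and $A^{-1}=LU$ with $L^{-1}=UA$.

Exactness of the quadrature gives $\int_0^1\psi_m\chi_k=0$ for $k<m$, and $\int_0^1\psi_k\chi_k=\chi_k(c_k)$. Integration by parts gives $\int_0^1(\psi_m\chi_k+\psi_k\chi_m)=\kappa_m\kappa_k$. Therefore
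\begin{equation}\label{eq:pair}
\chi_k(c_k)=\int_0^1\psi_k\chi_k=\frac{\kappa_k^2}2,\qquad\int_0^1\psi_m\chi_k=\kappa_m\kappa_k\quad(m<k).
\end{equation}
In particular $2\int_0^{c_k}\psi_k=1-(\kappa_k-1)^2$, and $0<\kappa_k<2$ by \eqref{eq:Psisign}.

\paragraph{The weights.} Define
\[
y_k=\rho_k/\kappa_k\quad(k<q),\qquad y_q=\tfrac12,\qquad G=\diag(y_k)\,S^{-1}L^{-1}S .
\]
For $k<q$ we have $G_{ki}=\eps_k\eps_i\gamma_i\chi_k(c_i)/\kappa_k$. By \eqref{eq:Psisign} and \eqref{eq:pair}, there are numbers $E_{ki}>0$ such that
\begin{equation}\label{eq:G}
G_{ki}=\eps_k\eps_i\gamma_i-E_{ki}\quad(i<k<q),\qquad G_{kk}=\tfrac12\gamma_k\kappa_k\quad(k<q),\qquad G_{qi}=\tfrac12\eps_i\gamma_i .
\end{equation}

Consider the polynomial $F=\frac12+\sum_{k<q}\eps_k\chi_k/\kappa_k$. For $m<q$,
\[
\int_0^1\psi_mF=\kappa_m\Big(\frac{\eps_m}2+\sum_{m<k<q}\eps_k+\frac12\Big)=0 .
\]
The $\psi_m$ span the polynomials of degree at most $q-2$, and $F(1)=1/2$. Hence $F=P_{q-1}/2$. This has two consequences. First, the column sums of $G$ equal $\eps_i\gamma_iF(c_i)=\gamma_i\rho_i/2$, so they are positive. Second, $\sum_{k<q}y_k(I-N)_{kj}=-\eps_j\gamma_jF'(c_j)$, and \eqref{eq:Pprime} yields
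\begin{equation}\label{eq:col}
\sum_ky_kN_{kj}=y_j-\frac1{2q}\qquad(1\le j\le q).
\end{equation}

The last formula in \eqref{eq:Pprime} says that $S^{-1}AS\bm 1=(\bm 1-\bm c)/(q-1)$. So the row sums of $G$ for $k<q$ are
\[
R_k=\frac{y_k}{q-1}\sum_{j>k}N_{kj}(c_j-c_k)>0 .
\]
From \eqref{eq:G} and $\kappa_k<2$ we get, for $k<q$,
\begin{equation}\label{eq:Gv}
(Gv)_k=\eta_k(v)+R_kv_k+\sum_{i<k}E_{ki}(v_k-v_i),\qquad
R_k+\sum_{i<k}E_{ki}=s_k-\gamma_k+\frac{\gamma_k\kappa_k}2\le s_k .
\end{equation}

\paragraph{Monotonicity of the rows of $N$.} Differentiate $\chi_k=\sum_{i\le k}\chi_k(c_i)\ell_i$ at $c_j$ and use \eqref{eq:gamma}. This gives
\[
y_kN_{kj}=\sum_{i\le k}\frac{G_{ki}}{c_j-c_i}\qquad(j>k).
\]
For $k<j<q$ we thus have $y_k(N_{kj}-N_{k,j+1})=(Gv)_k$, where $v_i=f(c_i)$ for $i\le k$ and $f(t)=(c_j-t)^{-1}-(c_{j+1}-t)^{-1}$. This function and all its derivatives are positive on $[0,c_k]$. For $k\ge2$, \eqref{eq:dd} gives
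\[
\eta_k(v)=[c_1,\dots,c_{k-1}]\big(f[\,\cdot\,,c_k]/\Pi_k\big)\ge0,
\]
and $\eta_1=0$. So $(Gv)_k>0$ by \eqref{eq:Gv}, and $N_{kj}$ decreases in $j>k$. Since $\rho_j$ increases, it follows that
\begin{equation}\label{eq:nu}
\nu_{kj}:=\sum_{l>j}(-1)^{l-j-1}\frac{N_{kl}}{\rho_l}\ge0\quad(k\le j\le q),\qquad \kappa_k=1+\rho_k\nu_{kk}\ge1 .
\end{equation}

\paragraph{The size of $\kappa_k$.} By \eqref{eq:skew}, $a_{kk}/b_k=(1+\rho_k^2)/2$. Insert \eqref{eq:fk} into $2\int_0^{c_k}\psi_k=1-(\kappa_k-1)^2$, and write $\omega/(c_j-t)=\Lambda'+(1-c_j)\Lambda'/(c_j-t)$ for $j>k$. The result is
\begin{equation}\label{eq:kappa}
(\kappa_k-1)^2=\rho_k^2+2\rho_k\sum_{j>k}N_{kj}(1-c_j)J_{kj},\qquad J_{kj}=\eps_k\int_0^{c_k}\frac{\Lambda'}{c_j-t}\,dt .
\end{equation}
Two integrations by parts, using \eqref{eq:ode}, give
\[
J_{kj}=\frac{\rho_k}{c_j-c_k}-\frac{\eps_k}{q^2}\int_0^{c_k}\Lambda'\,\frac{(1-t)(c_j+t)}{(c_j-t)^3}\,dt .
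\]
By Lemma \ref{lem:sign}, $0<J_{kj}<\rho_k/(c_j-c_k)$. Hence $\kappa_k\ge1+\rho_k$. Since $(1-c_j)/(c_j-c_k)$ is largest at $j=k+1$, we also get
\[
(\kappa_k-1)^2\le\rho_k^2\,\frac{(1-c_k)+(1-c_{k+1})}{c_{k+1}-c_k}\le\frac{\rho_k^2\,\sin(\theta_k/2)}{\sin(\theta_k/2)-\sin(\theta_{k+1}/2)} .
\]
Bernstein's inequality \cite[Theorem 7.3.3]{Szego} states that $P_q(\cos^2\frac\theta2)^2<2/(\pi q\sin\theta)$ for $0<\theta<\pi$. If $c_k>3/4$, the last denominator is at least $\frac\pi{2q}\cos(\theta_k/2)$ by \eqref{eq:sturm}. In that case
\[
(\kappa_k-1)^2\le\frac2{\pi^2c_k}<\frac8{3\pi^2}<0.52^2 .
\]
We have proved the following.

\begin{theorem}\label{th:factors}
For every $q\ge2$ the factorization $A^{-1}=LU$ exists, and it has these properties.
\begin{itemize}
\item $U=S(I-N)S^{-1}$. For $k<q$ we have $N_{k,k+1}>\dots>N_{kq}>0$ and $\sum_jN_{kj}=1$. In particular, $\|U-I\|_\infty\le\max_{k<q}\rho_k/\rho_{k+1}<1$.
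\item $L_{qq}=q^2$ and $L_{kk}=2/(b_k\kappa_k^2)$ for $k<q$. Here $1+\rho_k\le\kappa_k<2$, and $\kappa_k<1.52$ if $c_k>3/4$.
\item The weights satisfy \eqref{eq:col} and $0<y_k\le\min(\rho_k,\frac12)$.
\end{itemize}
\end{theorem}

\subsection{Two energy estimates}

For $v\in\mathbb C^q$ and $\mu\ge0$ write
\[
\|v\|_y^2=\sum_ky_k|v_k|^2,\qquad\delta_j=v_{j+1}-v_j,\qquad W=I+\mu S^{-1}L^{-1}S .
\]
The block \eqref{eq:block} equals $STS^{-1}$ with $T=W^{-1}N$.

\begin{lemma}\label{lem:N}
For all $v\in\mathbb C^q$,
\[
\|Nv\|_y^2\le\Big(1-\frac1q\Big)\|v\|_y^2,\qquad
\|v\|_y^2-\|Nv\|_y^2\ge0.0789\sum_{j\in\cK}\rho_j|\delta_j|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:nu}, $N_{kl}=\rho_l(\nu_{k,l-1}+\nu_{kl})$ for $l>k$. So for $k<q$,
\[
(Nv)_k=\nu_{kk}\rho_{k+1}v_{k+1}+\sum_{k<j<q}\nu_{kj}(\rho_jv_j+\rho_{j+1}v_{j+1}).
\]
This is a convex combination of $v_{k+1}$ and of weighted means of neighboring entries. With $\hat\rho_j=\rho_j\rho_{j+1}/(\rho_j+\rho_{j+1})\ge\rho_j/2$ we have
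\begin{equation}\label{eq:var}
\frac{|\rho_jv_j+\rho_{j+1}v_{j+1}|^2}{\rho_j+\rho_{j+1}}=\rho_j|v_j|^2+\rho_{j+1}|v_{j+1}|^2-\hat\rho_j|\delta_j|^2 .
\end{equation}
Jensen's inequality gives $|(Nv)_k|^2\le\sum_lN_{kl}|v_l|^2-\sum_{k<j<q}\nu_{kj}\hat\rho_j|\delta_j|^2$. Summing with the weights $y_k$ and using \eqref{eq:col}, we obtain
\begin{equation}\label{eq:defect}
\|v\|_y^2-\|Nv\|_y^2\ge\frac1{2q}\sum_l|v_l|^2+\sum_{j<q}m_j\hat\rho_j|\delta_j|^2,\qquad m_j=\sum_{k<j}y_k\nu_{kj}\ge0 .
\end{equation}
The first assertion follows because $y_l\le1/2$.

Put $\alpha_j=1/\kappa_j-1/2-m_j$ for $j<q$, and $\alpha_q=0$. By \eqref{eq:nu}, $y_k\nu_{kk}=1-1/\kappa_k$. So for $l\ge2$ the identity \eqref{eq:col} reads $y_l-\frac1{2q}=\rho_l(m_{l-1}+1-1/\kappa_{l-1}+m_l)$, that is,
\[
\alpha_{l-1}+\alpha_l=\frac1{2q\rho_l}\qquad(2\le l\le q).
\]
For $l=1$ it gives $\alpha_1=1/(2q\rho_1)-1/2$. Each $\alpha_j$ is an alternating sum of the decreasing numbers $1/(2q\rho_l)$, $l>j$, so $\alpha_j\ge0$. By \eqref{eq:var},
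\[
\sum_{j<q}\alpha_j\hat\rho_j|\delta_j|^2\le\sum_{j<q}\alpha_j\big(\rho_j|v_j|^2+\rho_{j+1}|v_{j+1}|^2\big)\le\frac1{2q}\sum_l|v_l|^2 .
\]
Hence the right side of \eqref{eq:defect} is at least $\sum_{j<q}(1/\kappa_j-1/2)\hat\rho_j|\delta_j|^2$, and all these terms are nonnegative. For $j\in\cK$, Lemma \ref{lem:s} and Theorem \ref{th:factors} give $1/\kappa_j-1/2>0.1578$. This proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:W}
For all $\mu\ge0$ and $v\in\mathbb C^q$,
\[
\|Wv\|_y^2\ge\|v\|_y^2-\frac{0.281}4\sum_{j\in\cK}\rho_j|\delta_j|^2 .
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:expand}
\|Wv\|_y^2=\|v\|_y^2+2\mu\re v^*Gv+\mu^2\sum_k|(Gv)_k|^2/y_k .
\end{equation}
Put
\[
\cD_k=R_k|v_k|^2+\sum_{i<k}E_{ki}|v_k-v_i|^2\quad(k<q),\qquad Q_k=\eps_k\sum_{i\le k}\eps_i\gamma_i|v_i-v_k|^2\quad(k\le q).
\]
Insert $2\re(\bar v_kv_i)=|v_k|^2+|v_i|^2-|v_k-v_i|^2$ into $2\re v^*Gv$. Using \eqref{eq:G} and dropping the positive column sums, we get
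\[
2\re v^*Gv\ge\sum_{k<q}\cD_k-\frac B2,\qquad B=2\sum_{k<q}Q_k+Q_q .
\]
For $k<q$, completing the square shows that $\eps_k\sum_{i\le k}\eps_i\gamma_i|v_i-w|^2-|\sigma_k-s_kw|^2/s_k$ does not depend on $w\in\mathbb C$. Taking $w=v_k$ and $w=v_{k+1}$, and using \eqref{eq:eta}, we find
\[
Q_k+Q_{k+1}=\big(|\eta_k|^2-|\eta_{k+1}|^2\big)/s_k .
\]
Sum over $k<q$, recall $Q_1=\eta_1=0$, and put $\Delta_k=1/s_k-1/s_{k-1}$. Then
\[
B=\sum_{k=2}^{q-1}\Delta_k|\eta_k|^2-\frac{|\eta_q|^2}{s_{q-1}}\le\sum_{k\in\cK}\Delta_k\big(|\eta_k|^2-|\eta_q|^2\big).
\]
The inequality holds because $\Delta_k\le0$ outside $\cK$, and $\sum_{k\in\cK}\Delta_k\le1/s_{q-1}$ by Lemma \ref{lem:s}.

Let $p_k=|\eta_k-\eps_k\eta_q|$. Then $|\eta_q|^2\ge(|\eta_k|-p_k)^2$. By \eqref{eq:Gv} and the Cauchy--Schwarz inequality, $|\eta_k-(Gv)_k|^2\le s_k\cD_k$. Therefore
\[
|\eta_k|^2-|\eta_q|^2\le2p_k|\eta_k|-p_k^2\le2p_k|(Gv)_k|+s_k\cD_k .
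\]
Since $\Delta_ks_k<1$, we conclude that $2\re v^*Gv\ge-\sum_{k\in\cK}\Delta_kp_k|(Gv)_k|$. Insert this into \eqref{eq:expand} and minimize each term over $\mu|(Gv)_k|$. This gives
\[
\|Wv\|_y^2\ge\|v\|_y^2-\frac14\sum_{k\in\cK}y_k\Delta_k^2p_k^2 .
\]

It remains to prove an inequality of Hardy type. By \eqref{eq:eta}, $\eps_k\eta_k-\eta_q=\sum_{j=k}^{q-1}\eps_js_j\delta_j$. Hence $p_k^2\le(q-k)\sum_{j=k}^{q-1}s_j^2|\delta_j|^2$. Also $\Delta_k^2=d_k(s_k^{-2}-s_{k-1}^{-2})$, and $y_k\le\rho_k\le\rho_j$ for $k\le j$. By Lemma \ref{lem:s},
\[
\sum_{k\in\cK}y_k\Delta_k^2p_k^2\le0.281\sum_{j\in\cK}\rho_j|\delta_j|^2s_j^2\sum_{k=k_0}^j\big(s_k^{-2}-s_{k-1}^{-2}\big)\le0.281\sum_{j\in\cK}\rho_j|\delta_j|^2 .\qedhere
\]
\end{proof}

\subsection{The localization theorem for $q$ stages}

Since $0.281/4<0.9\cdot0.0789$, Lemmas \ref{lem:N} and \ref{lem:W} combine to
\begin{equation}\label{eq:key}
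\|Wv\|_y^2\ge\tfrac1{10}\|v\|_y^2+\tfrac9{10}\|Nv\|_y^2\qquad(\mu\ge0,\ v\in\mathbb C^q).
\end{equation}
On $\mathbb C^{qn}$ we use the norm $\|\bm v\|_*^2=\bm v^*\big(\diag(y_k/\rho_k^2)\otimes M\big)\bm v$.

\begin{theorem}\label{th:main}
Let $q\ge2$ and $\tau>0$. Let $M$ be symmetric positive definite and $K$ symmetric positive semidefinite. Let $\cA,\cP$ be given by \eqref{eq:AP}, and let $r_q=(1-1/(10q-9))^{1/2}$. Then the following hold.
\begin{itemize}
\item Every eigenvalue $\lambda$ of $\cP^{-1}\cA$ satisfies $|\lambda-1|\le r_q<1$.
\item $\|(I-\cP^{-1}\cA)^m\|_*\le\sqrt{10}\,r_q^m$ for all $m\ge1$.
\item If $K$ is positive definite, the eigenvalue $1$ has algebraic and geometric multiplicity exactly $n$. Its eigenvectors are the nonzero vectors supported in the first stage.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:key} and the first part of Lemma \ref{lem:N},
\[
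\|Wv\|_y^2\ge\Big(\frac9{10}+\frac q{10(q-1)}\Big)\|Nv\|_y^2=r_q^{-2}\|Nv\|_y^2 .
\]
Thus $\|NW^{-1}\|_y\le r_q$. The same two statements give $\|W^{-1}\|_y\le\sqrt{10}$ and $\|N\|_y\le r_q$. From $T^m=W^{-1}(NW^{-1})^{m-1}N$ we get $\|T^m\|_y\le\sqrt{10}\,r_q^m$. The decomposition of Section \ref{sec:prec} is orthogonal for $\|\cdot\|_*$, and on each block this norm is $\|S^{-1}\cdot\|_y$. This proves the second item, which implies the first.

For the third item, let $\mu>0$. Since $N_{k,k+1}>0$, the kernel of $T$ is spanned by $e_1$ and its left kernel by $e_q^TW$. Their product is $\mu\eps_1\gamma_1\ne0$. So $0$ is an algebraically simple eigenvalue of each of the $n$ blocks.
\end{proof}

\begin{remark}[on iterative solvers]
By the second item, the stationary iteration preconditioned by $\cP$ converges for every $q$, with a bound independent of $M$, $K$ and $\tau$. Left-preconditioned GMRES in the inner product of $\|\cdot\|_*$ reduces the preconditioned residual at least by the factor $\sqrt{10}\,r_q^m$ in $m$ steps. No condition number of an eigenvector basis enters.
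\end{remark}

\section{Spectral analysis: distribution and optimality}\label{sec:distr}

In this section $q\to\infty$ and $\mu=q$. We compare $T$ locally with a Toeplitz operator, which is the idea behind the theory of locally Toeplitz sequences \cite{GLT}. Let $\lambda_1^{(q)},\dots,\lambda_q^{(q)}$ be the eigenvalues of $(L+qI)^{-1}(A^{-1}+qI)$, that is, of $I-T$.

Write $w=\e^{\ii\xi}$ with $0<\xi<2\pi$. The function $\log\frac{\pi-\xi}{2\cos(\xi/2)}$ is smooth on $[0,2\pi]$ and symmetric about $\pi$. So its Fourier coefficients $\phi_j$ are real and $O(j^{-2})$. Hence $D(w)=\exp\sum_{j\ge1}\phi_jw^j$ has no zeros in the closed unit disk, is H\"older continuous there with exponent $1/2$, and satisfies $D(1)>0$. For $0<x<\pi$ define
\begin{equation}\label{eq:symbol}
\mathsf u=(1-w)^{1/2}D(w),\qquad \mathsf a=\ii(\xi-\pi),\qquad \hat\mu=\frac\pi2\sin x,\qquad
\mathsf p(x,\xi)=\frac{\mathsf u\,(\mathsf a+\hat\mu)}{\mathsf a+\hat\mu\,\mathsf u}.
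\end{equation}

\begin{theorem}\label{th:distr}
We have $|\mathsf p-1|\le1$ almost everywhere. For every $F$ holomorphic in a neighborhood of the disk $|\lambda-1|\le1$,
\[
\lim_{q\to\infty}\frac1q\sum_{j=1}^qF(\lambda_j^{(q)})=\frac1{2\pi^2}\int_0^\pi\!\!\int_0^{2\pi}F(\mathsf p(x,\xi))\,d\xi\,dx .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the nodes.} On compact subsets of $(0,\pi)$ we have $\Phi=q^2+O(1)$. By Sturm's theorem the $\theta_j$ there have spacing $(1+o(1))\pi/q$, uniformly. Fix $x\in(0,\pi)$, and put $k=\lceil q(1-x/\pi)\rceil$ and $h=c_{k+1}-c_k$. As there are $q$ nodes in all, $\theta_k\to x$. From \eqref{eq:normal} we get, for fixed $j\in\mathbb Z$ and locally uniformly in $t$,
\[
qh\to\hat\mu,\qquad\frac{c_{k+j}-c_k}h\to j,\qquad\frac{\omega(c_k+ht)}{h\,\omega'(c_k)}\to\frac{\sin\pi t}\pi .
\]
For $i<q$ we have $\rho_i=X(\theta_i)^{1/2}|z'(\theta_i)|/q^2$. Also $0.81q^2\le\Phi(\theta_i)\le\frac{17}{16}q^2$, by \eqref{eq:beta} and \eqref{eq:ends}. So \eqref{eq:sonin} gives
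\begin{equation}\label{eq:rholim}
\rho_{k+j}/\rho_k\to1,\qquad\rho_i/\rho_k\le C_x\,X(\theta_i)^{1/2}\le C_x\sqrt q\quad(i<q),
\end{equation}
for large $q$, with a constant $C_x$ that depends only on $x$.

\emph{Step 2: the limit of $N$.} Take a subsequence along which $N_{k,k+j}\to-u_j$ for every $j\ge1$, and put $u_0=1$. Then $u(w)=\sum_{j\ge0}u_jw^j$ converges absolutely on the closed disk. In the rescaled integral conditions \eqref{eq:psi}, the terms of \eqref{eq:fk} with index larger than $k+J$ contribute $O(1/J)$, because the row sum of $N$ is $1$. Passing to the limit gives
\[
\sum_{j\ge0}u_j\mathsf m_{l-j}=0\quad(l\ge1),\qquad \mathsf m_l=(-1)^l\int_l^{l+1}\frac{\sin\pi t}{\pi t}\,dt .
\]
We solve this equation by the classical Wiener--Hopf method. Since $\frac{\sin\pi t}{\pi t}=\frac1{2\pi}\int_{-\pi}^\pi\e^{-\ii t\varphi}d\varphi$, the $\mathsf m_l$ are the Fourier coefficients of
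\[
\mathsf m=\frac{1+\bar w}{\ii(\xi-\pi)}=\e^{\ii(\pi-\xi)/2}\,\frac{2\cos(\xi/2)}{\pi-\xi}=\frac{\e^{-\phi_0}(1-\bar w)^{1/2}}{(1-w)^{1/2}\,D\,\overline D}.
\]
The bounded function $u\mathsf m$ has no Fourier coefficients of positive index. In the identity
\[
u/\mathsf u=\e^{\phi_0}\,\overline D\,(1-\bar w)^{-1/2}\,u\mathsf m,
\]
the left side belongs to the Hardy space $H^1$ and the right side to its complex conjugate. So both are constant, and $u=\mathsf u$.

The limit does not depend on the subsequence, so the whole sequence converges. The same argument applies to row $k+i$ for fixed $i$. As $u_j\le0$ for $j\ge1$ and $\mathsf u(1)=0$, we have $|\mathsf u|\le2$ and $\re\mathsf u>0$ almost everywhere.

By Theorem \ref{th:factors}, $N_{i,i+j}\le1/j$. The alternating sum \eqref{eq:nu} for $\kappa_{k+i}$ thus has uniformly small tails, and $\kappa_{k+i}\to\mathsf u(-1)$. Hence $y_{k+i}/y_k\to1$.

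\emph{Step 3: strong limits.} Embed $(\mathbb C^q,\|\cdot\|_y)$ isometrically in $\ell^2(\mathbb Z)$ by sending $y_{k+j}^{-1/2}e_{k+j}$ to the $j$-th unit vector, and extend matrices by zero. Identify the operator $v\mapsto(\sum_j\hat f_jv_{i+j})_i$ with its symbol $\sum_j\hat f_jw^j$. By \eqref{eq:col},
\[
\sum_{i<l-J}\frac{y_i}{y_l}N_{il}^2\le\frac1J .
\]
Together with Step 2 and $\|N\|_y\le1$, this shows that $N\to1-\mathsf u$ strongly.

Let $\Gamma=S^{-1}A^{-1}S$. The entry $(A^{-1})_{il}$ is the derivative of $t\ell_l(t)/c_l$ at $c_i$. By \eqref{eq:ode} and \eqref{eq:gamma}, $\Gamma_{il}=1/(c_i-c_l)$ for $i\ne l$, and $\Gamma_{ll}=1/(2c_l)$ for $l<q$. So $h\Gamma$ converges entrywise to the operator with symbol $-\sum_{j\ne0}w^j/j=\mathsf a$.

For $l-k$ fixed, column $l$ converges in norm. To see this, consider $\sum_{|i-l|>J}(y_i/y_l)h^2\Gamma_{il}^2$ and use \eqref{eq:rholim}. The indices with $\theta_i$ in a fixed compact neighborhood of $x$ contribute $O(1/J)$. The remaining $i<q$ contribute $O(q\cdot\sqrt q\cdot q^{-2})$. The index $i=q$ contributes $O(1/q)$, since $y_l\ge1/(2q)$.

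From $L^{-1}A^{-1}=U$ we have
\[
W^{-1}\big(h\Gamma+qh(I-N)\big)=h\Gamma .
\]
As $\|W^{-1}\|_y\le\sqrt{10}$, it follows that $W^{-1}(\mathsf a+\hat\mu\mathsf u)v\to\mathsf av$ for finitely supported $v$. The vectors $(\mathsf a+\hat\mu\mathsf u)v$ are dense, because $\re(\mathsf a+\hat\mu\mathsf u)>0$ almost everywhere. Therefore $W^{-1}\to\mathsf a/(\mathsf a+\hat\mu\mathsf u)$ and $T=W^{-1}N\to1-\mathsf p$ strongly.

\emph{Step 4: traces.} The bound $\|T^m\|_y\le\sqrt{10}$ for all $m$ gives $|1-\mathsf p|\le1$ almost everywhere. By Step 3, $(T^m)_{kk}\to\frac1{2\pi}\int_0^{2\pi}(1-\mathsf p)^md\xi$. The mean of $(T^m)_{kk}$ over $x\in(0,\pi)$ is $q^{-1}\operatorname{tr}T^m$. Dominated convergence now proves the theorem for $F(\lambda)=(1-\lambda)^m$. The general case follows by Taylor expansion at $1$, since all eigenvalues lie in the disk by Theorem \ref{th:main}.
\end{proof}

\begin{theorem}\label{th:sharp}
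We have $\min_j|\lambda_j^{(q)}|\to0$ as $q\to\infty$. Consequently $r_q^*\to1$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{th:distr} to $F(\lambda)=(\delta+\lambda)^{-2}$ with $\delta>0$. Since $\re\lambda_j^{(q)}>0$,
\begin{equation}\label{eq:blow}
\liminf_{q\to\infty}\max_j|\lambda_j^{(q)}|^{-2}\ge\frac1{2\pi^2}\int_0^\pi\!\!\int_0^{2\pi}\re\frac1{(\delta+\mathsf p)^2}\,d\xi\,dx .
\end{equation}
As $\mathsf p(x,2\pi-\xi)=\overline{\mathsf p(x,\xi)}$, it is enough to consider $0<\xi<\pi$. We have $|\delta+\mathsf p|\ge|\mathsf p|\ge|\mathsf u|/3$, because $\mathsf a$ is imaginary and $|\mathsf u|\le2$. So the integrand is bounded away from $\xi=0$, uniformly in $\delta$ and $x$. As $\xi\downarrow0$, \eqref{eq:symbol} gives, uniformly in $x$,
\[
\mathsf p=D(1)\,\xi^{1/2}\,\e^{-\ii\pi/4}\Big(1+\frac\ii2\sin x\Big)\big(1+O(\xi^{1/2})\big).
\]
Hence $|\arg(\delta+\mathsf p)|\le\pi/4+O(\xi^{1/2})$, and the integrand is at least $-C\xi^{-1/2}$ with $C$ independent of $\delta$ and $x$. Thus Fatou's lemma applies as $\delta\downarrow0$.

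For $\pi/3\le x\le2\pi/3$ and small $\xi$, the same expansion gives $\re\mathsf p^{-2}\ge c/\xi$ with $c>0$. So the right side of \eqref{eq:blow} tends to $+\infty$ as $\delta\downarrow0$, which proves the first claim. The second follows from $1-\min_j|\lambda_j^{(q)}|\le r_q^*\le r_q$.
\end{proof}

\begin{remark}[on the choice of the time step]
For any fixed admissible $M$ and $K\ne0$, one can choose $\tau$ so that $q$ is an eigenvalue of $Z_\tau$. Hence the radius $1$ is optimal for each such spatial discretization, as long as $q$ and $\tau$ are unrestricted.
\end{remark}

\section{Examples}\label{sec:ex}

The factors listed in \cite{DSN} allow a direct check of Section \ref{ssec:factors}. For $q=2$ we have $\rho_1=1/3$ and $\kappa_1=4/3$, and
\[
N=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad y=\Big(\frac14,\frac12\Big),\qquad G=\begin{bmatrix}1/6&0\\-1/8&1/8\end{bmatrix}.
\]
For $q=3$, after rounding, $\rho=(0.2139,\,0.3739,\,1)$ and $\kappa=(1.2836,\,1.3739)$, and
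\[
N=\begin{bmatrix}0&0.633&0.367\\0&0&1\\0&0&0\end{bmatrix},\qquad y=(0.1667,\,0.2722,\,0.5).
\]
In both cases every entry of $y^T(I-N)$ equals $1/(2q)$, as \eqref{eq:col} requires. The proofs do not use these values.

\section{Conclusions}\label{sec:final}

For symmetric positive definite $M$ and symmetric positive semidefinite $K$, the spectrum of the $LU$-preconditioned Radau IIA system lies in the open disk $|\lambda-1|<1$ for every number of stages. The distance to the boundary is bounded below independently of the mesh and the time step, but not independently of $q$. Several questions remain.
\begin{itemize}
\item We have shown that $1/(20q)\le1-r_q^*=o(1)$. The square root zero of $\mathsf p$ suggests the order $q^{-1/2}$, which we have not proved.
\item Lemma \ref{lem:W} uses that $\mu$ is real. Nonsymmetric $K$, as in convection problems, is not covered.
\item The stage-parallel implementation diagonalizes $L$. Our estimates do not need this, and we have not shown that $L$ is diagonalizable for every $q$.
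\item Theorem \ref{th:distr} concerns holomorphic test functions. Its extension to continuous test functions is open.
\end{itemize}

\end{document}
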